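# On the Limit Law of the Deepest Point: a Sharp Smoothness Condition and Moderate Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nolan (1999) found the limit distribution of the deepest point of a planar sample, assuming that every projection has median zero and a density that is positive and jointly continuous at zero. We show that these assumptions do not suffice in any dimension $d\ge3$: the limiting max–min problem can have many solutions, and the normalized deepest point can fail to converge in distribution under every tie-breaking rule. Under an additional nondegeneracy condition on the direction of an observation, we find the smoothness that separates the two behaviors. The limit theorem holds in all dimensions if the projected density at zero, as a function of direction, has modulus of continuity $o(\sqrt{\delta\log\log(1/\delta)})$. It can fail if $o$ is replaced by $O$. We also prove a moderate deviation principle at all scales between $n^{-1/2}$ and $1$. This needs only Nolan's assumptions in the plane; for $d\ge3$ we add nondegeneracy and a modulus $o(\sqrt\delta)$.

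Keywords and phrases: half space depth; Tukey median; min-max majority; Gaussian process; Cameron–Martin formula; moderate deviations.

## 1 INTRODUCTION

The half space depth of a point is the least probability carried by a closed half space containing it. The idea goes back to Hodges (1955) and Tukey (1975). A point of maximal depth serves as a multivariate median, whose robustness was studied by Donoho and Gasko (1992). In social choice the same point is the min-max majority proposal of Caplin and Nalebuff (1988).

Nolan (1999) considered distributions whose projections all have median zero. She proved that the sample deepest point $T_n$ is $\sqrt n$ consistent and that, in dimensions one and two, $\sqrt nT_n$ converges in distribution to

$$\arg\sup_t\inf_u\,[Z(u)-u't\,p_u(0)].$$

Here $Z$ is a Gaussian process on the sphere and $p_u$ is the density of the projection on $u$. The obstacle in higher dimensions is uniqueness of the maximizer. Her paper ends with a conjecture that would give uniqueness in three dimensions under the same assumptions.

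Bai and He (1999) obtained the limit law in all dimensions under further moment and differentiability conditions. Massé (2002) relaxed the symmetry and moment requirements by empirical process methods. Arguments of this kind all pass through uniqueness of the maximizer, which is also used by Minsker and Shen (2024) to bound the diameter of the set of deepest points for normal data. As for tails, Chen, Gao and Ren (2018) give sub-Gaussian bounds for $T_n$ with unspecified constants. Gao and Zhao (2011) give exact moderate deviations for univariate quantiles.

This paper determines how smooth $u\mapsto p_u(0)$ must be. For distributions meeting Nolan's assumptions and a nondegeneracy condition, we prove uniqueness and the limit law in every dimension under a condition slightly weaker than Hölder continuity of order $1/2$. No moment or derivative is required. We then show that this condition is sharp, so that Nolan's theorem is false for $d\ge3$ under her assumptions alone. Finally, we identify the exact exponential rate of moderate deviations of $T_n$, under her assumptions in the plane and under slightly more than our conditions in higher dimensions. The results are stated in Section 2, discussed in Section 3 and proved in Section 4.

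## 2 RESULTS

Let $d\ge2$, let $S$ be the unit sphere of $\mathbb R^d$, and put $H_{ut}=\{x:u'x\ge u't\}$. Let $X$ have distribution $P$, and let $P_n$ be the empirical measure of $n$ independent copies of $X$.

1 DEFINITION. The set of sample deepest points, $D_n$, is the set of maximizers of $t\mapsto\inf_{u\in S}P_nH_{ut}$. We write $T_n$ for any measurable choice of a point of $D_n$.

The following are Nolan's assumptions.

(i) For every $u\in S$, the variable $u'X$ has median $0$.

(ii) Each $u'X$ has a density $p_u$, the map $(u,s)\mapsto p_u(s)$ is continuous at every point $(u,0)$, and $q(u):=p_u(0)>0$.

Let $Z$ be the centered Gaussian process on $S$ with covariance $P(H_{u0}\cap H_{v0})-1/4$. Its paths lie in the space $\mathcal C$ of odd continuous functions on $S$, which carries the supremum norm $\|\cdot\|$. For $z\in\mathcal C$ define

$$g_{z,t}(u)=z(u)-q(u)u't,\qquad A(z)=\{t:\ t\text{ maximizes }\inf_u g_{z,t}(u)\}.$$

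Our nondegeneracy condition holds, for example, when $X/|X|$ has a density bounded away from $0$ and $\infty$.

(iii) The law of $X/|X|$ dominates a positive multiple of the uniform law on $S$, and $P(H_{u0}\,\triangle\,H_{v0})\le C|u-v|$ for all $u,v\in S$.

Fix a concave increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(\delta)=\sqrt{\delta\log\log(1/\delta)}$ for small $\delta>0$.

2 DEFINITION. A direction $v\in S$ is *rough* if $\limsup_{u\to v}|q(u)-q(v)|/\omega(|u-v|)>0$.

(iv) The rough directions lie on countably many lines through the origin, any $d$ or fewer of which are linearly independent.

If $q$ has modulus of continuity $o(\omega)$, in particular if it is Hölder of order $1/2$, there are no rough directions and (iv) holds.

1 THEOREM. Assume (i)–(iv). Then $A(Z)$ is almost surely a single point $W$, and $\sqrt nT_n\to W$ in distribution.

The modulus $o(\omega)$ cannot be weakened to $O(\omega)$.

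2 THEOREM. For each $d\ge3$ there are two centrally symmetric distributions with the following properties. Both satisfy (i)–(iii), with $X/|X|$ uniform on $S$. They share the same function $q$, which satisfies $|q(u)-q(v)|\le C\omega(|u-v|)$ and is locally Lipschitz away from six points. Moreover:

(a) the first has a bounded positive density, and $A(Z)$ contains a nondegenerate segment with positive probability;

(b) under the second, $\sqrt nT_n$ does not converge in distribution, however $T_n$ is chosen from $D_n$.

The last result concerns deviations larger than $n^{-1/2}$. For $f\in L^2(P)$ put $h_f(u)=\int(1_{H_{u0}}-\frac12)f\,dP$, and let

$$I(t)=\inf\{\tfrac12Pf^2:\ t\in A(h_f)\}.$$

3 THEOREM. Assume (i) and (ii). If $d\ge3$, assume also (iii) and that $q(u)-q(v)=o(|u-v|^{1/2})$ as $u\to v$, for each $v$. Let $a_n>0$, $a_n\to0$ and $na_n^2\to\infty$. Then for every Borel set $B\subset\mathbb R^d$,

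$$-\inf_{B^\circ}I\le\liminf\frac{\log\mathbb P\{T_n\in a_nB\}}{na_n^2}\le\limsup\frac{\log\mathbb P\{T_n\in a_nB\}}{na_n^2}\le-\inf_{\bar B}I .$$

## 3 DISCUSSION

(i) Given conditions (i)–(iii) and $d\ge3$, Hölder continuity of $q$ of order $\alpha$ guarantees a limit distribution exactly when $\alpha\ge1/2$. The constant $C$ in Theorem 2 can be made arbitrarily small by rescaling $X$. The rough directions there lie on three coplanar lines. By Theorem 1, tilting these lines out of their plane restores uniqueness, although $q$ is no smoother than before.

(ii) Theorems 1 and 3 cover all nondegenerate elliptical laws satisfying (ii), however heavy their tails. They also cover the uniform law on any centrally symmetric convex body. Its density is discontinuous, but $1/q$ is the restriction of a norm by Busemann's (1949) theorem.

(iii) We do not show that condition (iii) is necessary, nor do we claim that our hypotheses contain those of Bai and He or of Massé. The distribution constructed for Theorem 2(b) has bounded marginal densities, but we do not assert that its joint density is bounded near the origin.

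(iv) The rate function satisfies $I(rt)=r^2I(t)$ and $I(t)\ge\frac12(\min q)^2|t|^2$. Under (iii) it also satisfies $I(t)\le C|t|^2$. For spherically symmetric $P$ satisfying (ii), rotation invariance gives $I(t)=\kappa_dq^2|t|^2$, where $\kappa_d\in(0,\infty)$ depends only on $d$. Thus

$$\mathbb P\{|T_n|>a_n\}=\exp\{-(\kappa_d+o(1))\,q^2na_n^2\}.$$

(v) Here is the reason for the threshold. The max–min is unique if the directions at which $g_{Z,t}$ is largest span $\mathbb R^d$. Suppose they lie in a hyperplane. Adding bumps of width $\delta$ and height $\theta\sqrt\delta$ to $Z$ moves them a distance of order $\delta$ out of it, at a cost of about $e^{-C\theta^2}$ in probability. Different dyadic scales $\delta=2^{-l}$ give essentially disjoint events. This is contradictory as long as $\theta^2$ is a small multiple of $\log l$, and bumps of that height dominate any variation of $q$ of order $o(\omega)$. Conversely, a large cusp of order $\omega$ in $q$ overcomes the law of the iterated logarithm and pins a maximum in place.

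## 4 PROOFS

Conditions (i) and (ii) are assumed throughout. The letters $c,C$ denote positive constants that may change from line to line. We write $\delta_l=2^{-l}$ for $l\ge2$, and $B(w,\delta)$ for an open ball in $S$ in the Euclidean distance.

The first lemma is a deterministic form of Nolan's expansion. Call a bounded function $y$ on half spaces *regular* if $z_y(u):=y(H_{u0})$ belongs to $\mathcal C$ and $y(H_{ut})\to z_y(u)$ uniformly in $u$ as $t\to0$.

1 LEMMA. Let $a_n\downarrow0$, or more generally $a_n\to0$ with $a_n>0$. Let $Q_n$ be empirical measures such that $(Q_n-P)/a_n$ converges, uniformly over half spaces, to a regular $y$. If $t_n$ is a deepest point of $Q_n$, then $t_n/a_n$ is bounded and its limit points lie in $A(z_y)$.

PROOF: By (i), (ii) and compactness, $PH_{ut}=\frac12-q(u)u't+o(|t|)$ uniformly in $u$. Taking $u=t/|t|$ gives $\inf_uPH_{ut}\le\frac12-c\min(|t|,1)$. The $Q_n$-depth of $t_n$ is at least that of $0$, which is $\frac12-O(a_n)$. Hence $t_n=O(a_n)$. Finally,

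$$a_n^{-1}\big(\inf_uQ_nH_{u,a_ns}-\tfrac12\big)\to\inf_ug_{z_y,s}(u)$$

uniformly for $s$ in bounded sets, so limit points of maximizers are maximizers. ∎

Half spaces form a Donsker class, and the limiting Brownian bridge has uniformly $L^2(P)$-continuous paths. These paths are regular, and their restriction to the $H_{u0}$ is $Z$. Combine Lemma 1 with the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1). If $A(Z)=\{W\}$ almost surely, it follows that for each bounded continuous $\tau$,

$$\mathbb E\max_{t\in D_n}\tau(\sqrt nt)\to\mathbb E\tau(W),\qquad \mathbb E\min_{t\in D_n}\tau(\sqrt nt)\to\mathbb E\tau(W).\tag{1}$$

Since $g_{z,t}$ is odd, $A(z)$ is the set of minimizers of $\max_ug_{z,t}(u)=\|g_{z,t}\|$. Let $m(z)$ be the minimum value. The set $A(z)$ is nonempty, compact and convex, and

$$|t|\le2\|z\|/\min q\qquad\text{for }t\in A(z).\tag{2}$$

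We use the following terms.

- The *contact set* $\mathcal K(z,t)$ is the set of maximizers of $g_{z,t}$.
- A probability measure $\mu$ on $S$ is *balanced* if $\int q(u)u\,\mu(du)=0$. It is *optimal* for $z$ if, in addition, $\int z\,d\mu=m(z)$.
- A *circuit* is a set $\{v_0,\dots,v_k\}\subset S$ whose linear relations are exactly the multiples of one relation with positive coefficients.

A circuit spans a $k$-dimensional space, any $k$ of its points are independent, and it carries exactly one balanced measure.

The next lemma is the classical characterization of best uniform approximation (Cheney, 1966). It contains Nolan's Property (A).

2 LEMMA. A point $t$ lies in $A(z)$ if and only if $0\in\operatorname{conv}\mathcal K(z,t)$. Every balanced $\mu$ satisfies $\int z\,d\mu\le m(z)$. For any $t\in A(z)$, the optimal measures are the balanced measures carried by $\mathcal K(z,t)$. Some optimal measure is supported on a circuit, and $A(z)$ lies in a translate of the orthogonal complement of that circuit.

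PROOF: If $0\notin\operatorname{conv}\mathcal K(z,t)$, some $y$ has $u'y>0$ on $\mathcal K(z,t)$. Then $t+\epsilon y$ improves on $t$ for small $\epsilon>0$. If $0\in\operatorname{conv}\mathcal K(z,t)$, then a minimal subset of $\mathcal K(z,t)$ with $0$ in its convex hull is a circuit, and so carries a balanced measure.

For balanced $\mu$ and any $s$ we have $\int z\,d\mu=\int g_{z,s}\,d\mu\le\max g_{z,s}$, with equality exactly when $\mu$ is carried by $\mathcal K(z,s)$. This proves all the assertions but the last. The last holds because $q(v_i)v_i't=z(v_i)-m(z)$ for every $t\in A(z)$ and every point $v_i$ of the circuit. ∎

If $m(z)=0$, then $A(z)$ is a single point. If $m(z)>0$, the contact sets contain no antipodal pair. In particular, $A(z)$ is always a single point when $d=2$.

The Cameron–Martin space of $Z$ is $\mathcal H=\{h_f:f\in L^2(P)\}$, with $\|h\|_{\mathcal H}^2=\min\{Pf^2:h_f=h\}$. Let $\xi(h)$ be the associated linear family of $N(0,\|h\|^2_{\mathcal H})$ variables. The Cameron–Martin formula states that, for $h\in\mathcal H$ and Borel $\mathcal B\subset\mathcal C$,

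$$\mathbb P\{Z\in\mathcal B\}=\mathbb E\big[1\{Z+h\in\mathcal B\}\exp(-\xi(h)-\tfrac12\|h\|^2_{\mathcal H})\big].\tag{3}$$

We also use Borell's inequality: the supremum of a bounded centered Gaussian family with variances at most $\sigma^2$ exceeds its mean by $x$ with probability at most $e^{-x^2/2\sigma^2}$. See Bogachev (1998) for both results and for Dudley's entropy bound.

Fix a smooth nonincreasing function $\chi$ on $[0,\infty)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define the odd bumps

$$\beta_{l,w}(u)=\sqrt{\delta_l}\,\big[\chi(|u-w|^2/\delta_l^2)-\chi(|u+w|^2/\delta_l^2)\big].$$

Fix an integer $M\ge1$ and a finite set $F_0\subset S$. Let $N_l$ be the union of $F_0$ and a maximal $\delta_l$-separated subset of $S$, and put

$$O_l(w)=\delta_l^{-1/2}\sup_{|u-w|\le M\delta_l}|Z(u)-Z(w)|.$$

An *$L$-chain* is a sequence $w_l\in N_l$, $L<l\le2L$, with $|w_{l+1}-w_l|\le2M\delta_l$.

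3 LEMMA. Assume (iii).

(a) Every smooth odd function lies in $\mathcal H$. For all centers $w_l\in S$ and all finite real sequences $(c_l)$, we have $\|\sum_lc_l\beta_{l,w_l}\|^2_{\mathcal H}\le C\sum_lc_l^2$.

(b) There is a constant $C_0$ such that, for each $v$, almost surely $|Z(u)-Z(v)|\le C_0\omega(|u-v|)$ for all $u$ near $v$.

(c) There is a constant $C_1=C_1(M,F_0)$ such that, almost surely, for all large $L$ every $L$-chain satisfies

$$\sum_{L<l\le2L}\big(|\xi(\beta_{l,w_l})|+O_l(w_l)\big)\le C_1L .$$

PROOF: (a) Let $\sigma_0$ be the uniform law on $S$ and $\sigma$ the law of $X/|X|$. Define Sobolev norms by $\|\psi\|_s^2=\sum_j(1+j)^{2s}\|\psi_j\|^2_{L^2(\sigma_0)}$, where $\psi_j$ is the spherical harmonic component of degree $j$.

The hemispherical transform $f\mapsto\frac12\int\operatorname{sign}(u'x)f(x)\,\sigma_0(dx)$ multiplies harmonics of odd degree $j$ by a number of modulus $c_d\Gamma(j/2)/\Gamma((j+d)/2)\asymp j^{-d/2}$ (Rubin, 1999). So a smooth odd $\psi$ is the transform of some $f_0$ with $\|f_0\|_0\le C\|\psi\|_{d/2}$. Let $f(x)$ be the value of $f_0\,d\sigma_0/d\sigma$ at $x/|x|$. Then $h_f=\psi$, and $d\sigma_0/d\sigma$ is bounded by (iii). Hence $\|\psi\|_{\mathcal H}\le C\|\psi\|_{d/2}$.

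Differentiation gives $\|\beta_{l,w}\|_0\le C\delta_l^{d/2}$ and $\|\beta_{l,w}\|_d\le C\delta_l^{-d/2}$. For $l\le l'$, therefore,

$$|\langle\beta_{l,w},\beta_{l',w'}\rangle_{d/2}|\le\|\beta_{l,w}\|_d\,\|\beta_{l',w'}\|_0\le C2^{-(l'-l)d/2}.$$

This Gram matrix has bounded row sums, which proves (a).

(b) The increments of $Z$ have variance $P(H_{u0}\triangle H_{v0})\le C|u-v|$. Dudley's bound gives $\mathbb EO_l(w)\le C$. By Borell's inequality and the Borel–Cantelli lemma, $O_l(v)\le C\sqrt{\log l}$ for all large $l$, almost surely. This is (b).

(c) For a fixed chain, the sum has mean at most $CL$. It is the supremum, over all signs and all $u_l$ with $|u_l-w_l|\le M\delta_l$, of

$$\sum_l\pm\xi(\beta_{l,w_l})+\sum_l\pm\delta_l^{-1/2}\big(Z(u_l)-Z(w_l)\big).$$

The first sum has variance at most $CL$, by (a). In the second sum, the terms $l\le l'$ have covariance at most

$$(\delta_l\delta_{l'})^{-1/2}P(H_{u_{l'}0}\triangle H_{w_{l'}0})\le C2^{-(l'-l)/2}$$

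in modulus, so its variance is also at most $CL$. The sum in (c) therefore exceeds $(C+x)L$ with probability at most $e^{-cx^2L}$. A chain has at most $C2^{L(d-1)}$ starting points and boundedly many choices at each step, so there are at most $e^{CL}$ chains. Take $x$ large and apply the Borel–Cantelli lemma. ∎

The next lemma is the main step. Its first assertion is a version of the familiar uniqueness of the maximum of a Gaussian process (compare Kim and Pollard, 1990).

4 LEMMA. Assume (iii), and suppose that the set $F$ of rough directions is countable. Almost surely, $m(Z)>0$ and $Z$ has a unique optimal measure. Moreover, almost surely the circuit supporting this measure either has $d+1$ points or is contained in $F$.

PROOF: *Uniqueness of the measure.* Let $\psi$ be smooth and odd. Suppose that a Borel set $\mathcal B$ meets every line $z+\mathbb R\psi$ in a countable set. Then $\int\mathbb P\{Z+s\psi\in\mathcal B\}\,ds=0$, so $\mathbb P\{Z\in\mathcal B\}=0$ by (3).

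This applies to the $d$-dimensional space $\{m=0\}$, with $\psi$ chosen outside it. It also applies to the set of $z$ for which the convex function $s\mapsto m(z+s\psi)$ is not differentiable at $0$. For any optimal $\mu$, the number $\int\psi\,d\mu$ is a subgradient of that function at $0$. Using a countable dense family of $\psi$, we find that almost surely all optimal measures have the same odd part. They are carried by a contact set with no antipodal pair, so they coincide.

*A bound on expectations.* Fix $k<d$, an integer $M$ and a finite set $F_0\subset F$. There are countably many such choices. For $w=(w_0,\dots,w_k)\in S^{k+1}$ let

$$J(w)=|w_0\wedge\dots\wedge w_k|.$$

Moving each $w_i$ by at most $\delta$ changes $J$ by at most $d\delta$. Call $w\in N_l^{k+1}$ *$l$-admissible* if $2d\delta_l\le J(w)\le dM\delta_l$.

For such $w$, let $\mathcal B_{l,w}$ be the set of $z\in\mathcal C$ all of whose optimal measures charge each of the balls $B(w_i,\delta_l)$. It is open, by weak compactness of the set of balanced measures.

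Suppose $z\in\mathcal B_{l,w}$, and fix an optimal circuit of $z$. It contains points $u_i\in B(w_i,\delta_l)$, and these satisfy $d\delta_l\le J(u)\le d(M+1)\delta_l$. A given tuple $u$ can arise in this way from only boundedly many pairs $(l,w)$, and a circuit has at most $d+1$ points. Hence

$$\sum_l\sum_w1\{z\in\mathcal B_{l,w}\}\le C\qquad\text{for every }z\in\mathcal C,\tag{4}$$

where the inner sum is over $l$-admissible $w$.

Put $\psi_{l,w}=\sum_i\beta_{l,w_i}$. By Lemma 3(a), $\|\psi_{l,w}\|^2_{\mathcal H}\le C_2$ for a constant $C_2$. Let $\theta=\theta_L=\sqrt{(\log L)/C_2}$ and

$$Y_L=\sum_{L<l\le2L}\sum_w1\{Z+\theta\psi_{l,w}\in\mathcal B_{l,w}\}\exp\big(-\theta\xi(\psi_{l,w})-\tfrac12\theta^2\|\psi_{l,w}\|_{\mathcal H}^2\big).$$

By (3) and (4), $\mathbb EY_L\le C$. By Fatou's lemma, $\liminf Y_L<\infty$ almost surely. From now on, consider a path for which this and Lemma 3(c) hold for every choice of $(k,M,F_0)$, and for which $m=m(Z)>0$ and the optimal measure $\mu$ is unique.

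*Choice of the bumps.* Suppose that $\mu$ has support $\{v_0,\dots,v_k\}$ with $k<d$ and $v_0\notin F$. We show that $Y_L\to\infty$ for one choice of the parameters, which is a contradiction. Let $F_0$ be the set of rough $v_i$, and choose $M$ with $(M-1)|v_1\wedge\dots\wedge v_k|\ge6d$. Let $e$ be a unit vector orthogonal to all the $v_i$.

For large $l$, rotate $v_0$ towards $e$ through the angle $(M-1)\delta_l$. The resulting tuple has $J\ge3d\delta_l$. Replace each of its entries by a nearest point of $N_l$. This gives an $l$-admissible tuple $w=w(l)$ such that

$$|w_i-v_i|\le M\delta_l\ \text{ for all }i,\qquad w_i=v_i\ \text{ whenever }v_i\in F.$$

For each $i$, the points $w_i(l)$, $L<l\le2L$, form an $L$-chain. By Lemma 3(c), for large $L$ at least $L/2$ of these values of $l$ are *good*, in the sense that

$$\sum_i\big(|\xi(\beta_{l,w_i})|+O_l(w_i)\big)\le2dC_1 .$$

*The bumps capture the optimal measure.* We claim that $Z+\theta\psi_{l,w}\in\mathcal B_{l,w}$ for every good $l$, once $L$ is large. Write $\delta=\delta_l$, $\psi=\psi_{l,w}$, and $g=g_{Z,t}$ for some $t\in A(Z)$. The estimates below are uniform over good $l$ as $L\to\infty$.

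We have $g\le m=g(v_i)$ and $|Z(w_i)-Z(v_i)|\le2dC_1\sqrt\delta$. If $v_i$ is not rough, then $q(w_i)-q(v_i)=o(\omega(M\delta))=o(\theta\sqrt\delta)$. If $v_i$ is rough, this difference is zero. Therefore

$$g(w_i)\ge m-o(\theta\sqrt\delta).$$

The points $\pm v_i$ are distinct, so the balls $B(\pm w_i,\delta)$ are eventually disjoint. Then $\psi(w_i)=\sqrt\delta$ and $\psi\le\sqrt\delta\,1_U$, where $U=\bigcup_iB(w_i,\delta)$.

Write $\sum c_iv_i=0$ with all $c_i>0$, and let $y=\sum c_iw_i$, so that $|y|=O(\delta)$. Put mass $c_i/q(w_i)$ at $w_i$ and, if $y\ne0$, mass $|y|/q(-y/|y|)$ at $-y/|y|$. After normalization this is a balanced measure $\mu'$ with mass $1-O(\delta)$ on the $w_i$. For any optimal measure $\mu^*$ of $Z+\theta\psi$, Lemma 2 gives

$$m+(1-o(1))\theta\sqrt\delta\le\int(g+\theta\psi)\,d\mu'\le\int(g+\theta\psi)\,d\mu^*\le m+\theta\sqrt\delta\,\mu^*(U).$$

Thus $\mu^*(U)\to1$. Any weak limit of such measures $\mu^*$ is balanced and carried by $\{v_0,\dots,v_k\}$, so it equals $\mu$. Consequently $\mu^*(B(w_i,\delta))\to\mu\{v_i\}>0$ for each $i$, and the claim follows.

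Each good $l$ therefore contributes at least $L^{-1/2}e^{-2dC_1\theta}$ to $Y_L$. Hence $Y_L\ge\frac12L^{1/2}e^{-C\sqrt{\log L}}\to\infty$, the required contradiction. ∎

PROOF OF THEOREM 1: A circuit with at most $d$ points and no antipodal pair lies on at most $d$ distinct lines, and these lines are linearly dependent. By (iv), it cannot be contained in $F$. Lemma 4 then shows that the optimal circuit spans $\mathbb R^d$ almost surely. By Lemma 2, $A(Z)$ is a single point. Now apply (1). ∎

PROOF OF THEOREM 2: *Step 1: a family of distributions.* Let $G$ be standard normal in $\mathbb R^d$, and let $\varphi$ be the univariate standard normal density. Let $b_1,b_2,\dots$ be nonnegative even continuous functions on $S$ with $\sum\|b_j\|<\infty$. Choose $\epsilon_j\in(0,\frac12]$ so small that

$$\pi_j:=\epsilon_jb_j/(1-\epsilon_j)\le2^{-j-1}.$$

Set $\epsilon_0=1$ and $\pi_0=1-\sum_{j\ge1}\pi_j$, and extend each $\pi_j$ to $\mathbb R^d\setminus\{0\}$ as a function of direction. Given $G$, let $X=\epsilon_jG$ with probability $\pi_j(G)$.

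Then $X$ is symmetric and $X/|X|$ is uniform. So (i) and (iii) hold, and $Z$ is one fixed rotation invariant process. The marginal densities are

$$p_u(s)=\sum_{j\ge0}\epsilon_j^{-1}\varphi(s/\epsilon_j)\,\mathbb E\pi_j\big((s/\epsilon_j)u+G-(u'G)u\big).$$

Each term is jointly continuous, and for $j\ge1$ the $j$th term is at most $2\|b_j\|$. Hence (ii) holds, and

$$q(u)=\varphi(0)\times\Big(\text{the average of }1+\sum_{j\ge1}b_j\text{ over }S\cap u^\perp\Big).\tag{5}$$

If only $b_1$ is nonzero, $X$ has a bounded positive density.

*Step 2: cusps.* Let $v_1,v_2,v_3$ be unit vectors with sum zero, spanning a plane $V$, and let $e\perp V$ be a unit vector. For small $|\eta|$ put $v_i^\eta=v_i\cos\eta+e\sin\eta$. With $(s_1,s_2,s_3)=(1,-1,-1)$, define

$$\alpha_\eta(x)=2+3\omega(1)+\sum_is_i\,\omega(|x'v_i^\eta|)\ \ge2 .$$

When $1+\sum b_j=\alpha_\eta$, formula (5) gives

$$q_\eta(u)=\varphi(0)\Big[2+3\omega(1)+\sum_is_i\,\Omega\big(\operatorname{dist}(u,\mathbb Rv_i^\eta)\big)\Big].$$

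Here $\Omega(r)=\mathbb E\,\omega(r|\Theta|)$, and $\Theta$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^{d-1}$. The function $\Omega$ is concave and increasing, with $c\omega\le\Omega\le\omega$. Thus $q_\eta$ has modulus $O(\omega)$ and is locally Lipschitz off the six points $\pm v_i^\eta$. Also $q_\eta\to q_0$ uniformly as $\eta\to0$.

Write $g^\eta$ and $A_\eta$ for the objects defined from $q_\eta$. For $\eta\ne0$ the vectors $v_i^\eta$ are linearly independent, so Theorem 1 gives $A_\eta(Z)=\{W_\eta\}$ almost surely. Both distributions of the theorem will have $q=q_0$.

Let $\Lambda(v,\rho)$ be the event that $|Z(u)-Z(v)|\le C_0\omega(|u-v|)$ whenever $|u-v|\le\rho$. Its probability does not depend on $v$, and it tends to $1$ as $\rho\to0$ by Lemma 3(b). For a large constant $R$ let

$$\Gamma=\{t:\ s_iv_i't>R,\ i=1,2,3\}.$$

This open set contains $3Rv_1$ and is invariant under translations by $V^\perp$.

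(P) PROPERTY: For each compact $B\subset\Gamma$ there is $\rho_B>0$ with the following property. If $t\in B$, $\rho\le\rho_B$, $|\eta|\le\rho_B$ and $\Lambda(v_i^\eta,\rho)$ occurs, then $v_i^\eta$ is the only maximizer of $g^\eta_{Z,t}$ within distance $\rho$ of $v_i^\eta$.

To see this, put $v=v_i^\eta$. For small $\rho_B$ we have $s_iv't>R$, and the other two cusp terms are Lipschitz near $v$, uniformly in $\eta$. Hence, for $|u-v|\le\rho_B$,

$$q_\eta(u)u't-q_\eta(v)v't\ge cR\,\omega(|u-v|)-C_B|u-v|\ge2C_0\,\omega(|u-v|),$$

provided that $R$ was chosen with $cR\ge3C_0$. This proves (P).

*Step 3: proof of (a).* Take $b_1=\alpha_0-1$ and all other $b_j$ equal to zero. Fix a closed ball $B\subset\Gamma$. Almost surely there is an $l$ with $\delta_l\le\rho_B$ for which all three events $\Lambda(v_i,\delta_l)$ occur. Let $\psi=\sum_ic_i\beta_{l,v_i}$, where

$$c_i\sqrt{\delta_l}>2\sup_{t\in B}\|g^0_{Z,t}\|.$$

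By (P), for each $t\in B$ the maximum of $g^0_{Z+\psi,t}$ is attained at one of the $v_i$. Choose the $c_i$ so that the values at $v_1,v_2,v_3$ agree when $t$ is the center of $B$.

The linear map $(t,r)\mapsto(q_0(v_i)v_i't+r)_{i\le3}$ is a bijection from $V\times\mathbb R$ to $\mathbb R^3$. We may therefore replace the $c_i$ by nearby rationals, and the three values will still agree at some interior point $t$ of $B$. They then agree at $t+se$ for all small $|s|$. By Lemma 2, all these points lie in $A_0(Z+\psi)$.

Only countably many functions $\psi$ occur in this construction. For one of them, then, $A_0(Z+\psi)$ contains a segment in $\Gamma$ parallel to $e$ with positive probability. By (3), the same is true of $A_0(Z)$. This proves (a).

*Step 4: tilting selects an extreme solution.* Put

$$\tau(t)=\min\{1,\operatorname{dist}(t,\Gamma^c)\}\arctan(e't).$$

Let $\tau^+$ and $\tau^-$ be the maximum and minimum of $\tau$ on $A_0(Z)$. By Step 3, $\mathbb E\tau^+>\mathbb E\tau^-$. We claim that

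$$\tau(W_\eta)\to\tau^\pm\quad\text{in probability as }\eta\to0^\pm.\tag{6}$$

Consider a sequence $\eta\to0^+$. The other case is the same with $-e$ in place of $e$ in the argument below. For small $\rho$, the event $\bigcap_i\Lambda(v_i^\eta,\rho)$ has probability near $1$, uniformly in $\eta$. So it suffices to fix $\rho$, fix a path outside a null set, and prove convergence along those $\eta$ for which this event occurs. By (2) we may assume that $W_\eta\to t^*$. Then $t^*\in A_0(Z)$, and we must show that $\tau(t^*)=\tau^+$.

This is clear if $A_0(Z)$ is a single point. Otherwise, by Lemma 4, the unique optimal measure is supported on $\{v_1,v_2,v_3\}$ or on $\{-v_1,-v_2,-v_3\}$. In both cases $A_0(Z)\subset t^*+V^\perp$. If $t^*\notin\Gamma$, then $\tau$ vanishes on $A_0(Z)$ and we are done.

Suppose that $t^*\in\Gamma$. By (P) and Lemma 3(b), the $v_i$ are strict local maxima of $g^0_{Z,t^*}$. The $-v_i$ are then strict local minima, so the support is $\{v_1,v_2,v_3\}$. Decrease $\rho$ so that (P) applies to a compact neighborhood of $t^*$, and let

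$$\mathcal K^*=\mathcal K(Z,t^*)\setminus\bigcup_iB(v_i,\rho).$$

The convex hull of $\mathcal K^*$ misses $V$. Indeed, a point in both could be cancelled by a nonnegative combination of the $v_i$, and this would give a second optimal measure. Hence there is $y_0\in V^\perp$ with $u'y_0>0$ for all $u\in\mathcal K^*$.

Suppose that some $s\in A_0(Z)$ has $e's>e't^*$. On $\mathcal K^*$ we have $g^0_{Z,s}\le m(Z)=g^0_{Z,t^*}$, so $u'(s-t^*)\ge0$ there. For small $\epsilon>0$, the vector $y=s-t^*+\epsilon y_0\in V^\perp$ therefore satisfies $e'y>0$ and $u'y>0$ on $\mathcal K^*$.

Now consider the maximizers of $g^\eta_{Z,W_\eta}$. By (P), any maximizer within $\rho$ of $v_i^\eta$ equals $v_i^\eta$, and $(v_i^\eta)'y=(\sin\eta)\,e'y>0$. The remaining maximizers accumulate only in $\mathcal K^*$ as $\eta\to0$. Thus, for small $\eta$, every maximizer $u$ has $u'y>0$, contrary to Lemma 2. It follows that $t^*$ maximizes $e't$ on $A_0(Z)$, so $\tau(t^*)=\tau^+$. This proves (6).

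*Step 5: proof of (b).* Choose nonzero $\eta_j\to0$ with sign $(-1)^j$ and $\|\alpha_{\eta_j}-\alpha_0\|\le2^{-j-1}$. Let $\lambda_j=1-2^{-j}$, and define the $b_j$ by

$$1+b_1+\dots+b_j=\lambda_j\alpha_{\eta_j}.$$

Since $\alpha_\eta\ge2$, we have $0\le b_j\le C2^{-j}$. Also $1+\sum_jb_j=\alpha_0$.

Let $P^{(j)}$ be the distribution of Step 1 built from $b_1,\dots,b_j$ alone. Its function $q$ is $\lambda_jq_{\eta_j}$, so (1) holds for $P^{(j)}$ with limit $W_{\eta_j}/\lambda_j$.

Put $n_0=1$ and choose the remaining parameters inductively. First take $\epsilon_j$ so small that $\|\pi_j\|\le2^{-j-1}/n_{j-1}$. Then take $n_j>n_{j-1}$ so large that, under $P^{(j)}$ and at sample size $n_j$, both expectations in (1) are within $1/j$ of $\mathbb E\tau(W_{\eta_j}/\lambda_j)$.

Let $P$ be built from all the $b_j$, so that its function $q$ is $q_0$. Its total variation distance from $P^{(j)}$ is at most $\sum_{i>j}\|\pi_i\|\le2^{-j}/n_j$. Samples of size $n_j$ from the two laws are therefore within $2^{-j}$ in total variation. Under $P$, for every choice of $T_n$,

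$$\mathbb E\tau(\sqrt{n_j}\,T_{n_j})-\mathbb E\tau(W_{\eta_j}/\lambda_j)\to0 .$$

By (2) and (6), the second term tends to $\mathbb E\tau^+$ along even $j$ and to $\mathbb E\tau^-$ along odd $j$. These limits differ, which proves (b). ∎

PROOF OF THEOREM 3: We use Theorem 2 of Wu (1994), applied to the uniformly bounded Donsker class of half spaces. It states that $y_n=(P_n-P)/a_n$ satisfies the large deviation principle in the supremum norm, with speed $na_n^2$ and rate function

$$\mathcal J(y)=\inf\Big\{\tfrac12Pf^2:\ Pf=0,\ \ y(H)=\int_Hf\,dP\ \text{ for all half spaces }H\Big\}.$$

The level sets of $\mathcal J$ are compact. By the Cauchy–Schwarz inequality, each $y$ of this form is regular, with $z_y=h_f$. Centering $f$ does not change $h_f$ and does not increase $Pf^2$.

*Upper bound.* Let $B$ be closed and $0\le r<\inf_BI$. There is a neighborhood $\mathcal N$ of $\{\mathcal J\le r\}$ such that, for large $n$, $y_n\in\mathcal N$ implies $T_n\notin a_nB$. Otherwise, compactness and Lemma 1 along a subsequence would give $y$ with $\mathcal J(y)\le r$ and a point $t\in A(z_y)\cap B$. That point would have $I(t)\le r$, which is impossible. Wu's upper bound for the complement of $\mathcal N$ now gives the result.

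*Lower bound.* Let $B$ be open, let $t\in B$, and let $h\in\mathcal H$ satisfy $t\in A(h)$. Suppose first that $A(h)=\{t\}$. Choose $y$ with $z_y=h$ and $\mathcal J(y)\le\frac12\|h\|^2_{\mathcal H}$. By Lemma 1, there is a neighborhood of $y$ such that, for large $n$, $T_n\in a_nB$ whenever $y_n$ lies in it. Wu's lower bound gives

$$\liminf\,(na_n^2)^{-1}\log\mathbb P\{T_n\in a_nB\}\ge-\tfrac12\|h\|^2_{\mathcal H}.$$

This settles the cases $d=2$ and $m(h)=0$. In the remaining case it suffices to find, for each $\epsilon>0$, a function $\tilde h$ with $\|\tilde h-h\|_{\mathcal H}\le C\epsilon$ and $A(\tilde h)=\{t\}$.

Put $g=g_{h,t}$ and $m=m(h)>0$, and let $\{v_0,\dots,v_k\}\subset\mathcal K(h,t)$ be a circuit. Write $h=h_f$ and $\Delta=H_{u0}\triangle H_{v0}$. By (iii),

$$|h(u)-h(v)|^2\le P(\Delta)\int_\Delta f^2\,dP=o(|u-v|).$$

With the assumption on $q$, this gives $g(u)=m-o(|u-v_i|^{1/2})$ as $u\to v_i$.

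Let $\delta=\delta_l$ be small, and let $\mathcal W$ be a maximal $2\delta$-separated subset of $\bigcup_iB(v_i,5\delta)$. Its size is bounded in terms of $d$, and the balls $B(\pm w,\delta)$, $w\in\mathcal W$, are disjoint. By the intermediate value theorem, for each $w\in\mathcal W$ there is $c_w\in[0,2\epsilon]$ such that

$$\max_{B(w,\delta)}\,(g+c_w\beta_{l,w})=m+\epsilon\sqrt\delta .$$

Set $\tilde h=h+\sum_wc_w\beta_{l,w}$. Then $\|\tilde h-h\|_{\mathcal H}\le C\epsilon$ by Lemma 3(a). Outside the balls $B(w,\delta)$ we have $g_{\tilde h,t}\le m$, so $\mathcal K(\tilde h,t)$ meets each of them.

Let $x$ be any unit vector. Some $v_i$ has $v_i'x\le0$, so $B(v_i,5\delta)$ contains a point whose inner product with $x$ is below $-4\delta$. Within $3\delta$ of that point lies some $u\in\mathcal K(\tilde h,t)$, and this $u$ has $u'x<0$. For $s>0$ it follows that

$$g_{\tilde h,t+sx}(u)>g_{\tilde h,t}(u)=\max g_{\tilde h,t}.$$

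Hence $A(\tilde h)=\{t\}$. ∎

REMARK. We verify the properties of $I$ quoted in Section 3. Homogeneity follows from $A(rz)=rA(z)$. The lower bound follows from (2) and $\|h_f\|\le\frac12(Pf^2)^{1/2}$.

For the upper bound, assume (iii). Let $w_0,\dots,w_d\in S$ be the vertices of a regular simplex. Fix $l$ so large that the balls $B(\pm w_i,\delta_l)$ are disjoint, and that any choice of one point from each $B(w_i,\delta_l)$ has $0$ in its convex hull. Given $t\ne0$, choose $0\le c_i\le C|t|$ so that $g_{0,t}+c_i\beta_{l,w_i}$ has maximum $2\|g_{0,t}\|$ on $B(w_i,\delta_l)$. By Lemma 2, $t\in A(\sum_ic_i\beta_{l,w_i})$. Lemma 3(a) then gives $I(t)\le C|t|^2$.
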